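# A Gaussian Restricted Convergence Domain for Newton's Method on Large Random Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton's method for $x=f+W\phi(x)$ in $\mathbb R^n$, where $W$ has independent $N(0,1/n)$ entries. The function $\phi$ acts coordinatewise and has a continuous second derivative of at most exponential growth. The vector $f$ and the starting point are deterministic, with bounded coordinates and a limiting joint distribution. Already for a cubic, the Euclidean Kantorovich parameter grows at least like $\sqrt n$. We prove that, as $n\to\infty$, the iterates follow Newton's method for one deterministic operator on a Hilbert space of Gaussian variables, where the Lipschitz constants are finite on bounded sets. If this limit iteration is well defined and converges to a nondegenerate zero, then the actual iteration converges with probability tending to one, with asymptotically the same errors. If a limit step has no solution, the actual step blows up. For nonaffine power series with nonnegative coefficients, started at $f\ge0$, we obtain a threshold in closed form. Below it Newton's method converges to a zero in an explicit region, and above it that region contains no zero.

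**Keywords:** Newton's method; semi-local convergence; restricted convergence domain; Hammerstein equation; random matrix

## 1. Introduction

This paper deals with the approximation of a solution $z^*$ of the Hammerstein system

$$G(x)=x-f-W\phi(x)=0,\qquad x\in\mathbb R^n. \tag{1}$$

Here $\phi:\mathbb R\to\mathbb R$ is applied to each coordinate, and $W$ has independent $N(0,1/n)$ entries. Equation (1) is a disordered analogue of a discretized Hammerstein integral equation. It also describes the steady states of random neural networks [5]. Given $z_0$, Newton's method is

$$z_{k+1}=z_k-G'(z_k)^{-1}G(z_k),\qquad k=0,1,2,\dots \tag{2}$$

Suppose that $\|G'(z_0)^{-1}G(z_0)\|\le\eta$ and that $G'(z_0)^{-1}G'$ is $T$-Lipschitz on the closed ball of radius $2\eta$ about $z_0$. Kantorovich's theorem [2], valid in any Banach space, states that if

$$h_K=2T\eta<1, \tag{3}$$

then the iterates are well defined and converge to a zero with invertible derivative, and $\|z_k-z^*\|\le2\eta h_K^{2^k-1}$.

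Condition (3) was weakened in [3,4] by means of the center-Lipschitz constant $L_0$, which compares $G'(x)$ only with $G'(z_0)$. Argyros, Magreñán, Orcos and Sarría [1] went further by measuring the Lipschitz constant on a smaller ball known to contain the iterates. Their idea raises the question studied here: where do the iterates really lie, and what criterion results if the constants are measured only there?

A motivational example shows that balls can be far too large. Take the cubic Hammerstein equation of [1] (Example 2) with its kernel replaced by $W$, so that

$$\phi(t)=\lambda t^3,\qquad f=z_0=(1,\dots,1),\qquad\lambda>0.$$

With probability tending to one, the Euclidean operator norm of $G'(z_0)$ is at most $1+9\lambda$. The Euclidean length of $G(z_0)$ is asymptotic to $\lambda\sqrt n$, and that of $G''(z_0)(e_1,e_1)$ tends to $6\lambda$. Hence, on any ball about $z_0$,

$$T\eta\ge L_0\eta\ge\frac{5\lambda^2}{(1+9\lambda)^2}\sqrt n. \tag{4}$$

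In this norm all the criteria of [1–4] fail for large $n$, whatever the value of $\lambda$. We shall prove that Newton's method nevertheless converges for every $\lambda<0.18655\ldots$, with probability tending to one.

The reason is that the Newton corrections behave like Gaussian vectors, whereas (4) comes from a direction concentrated on one coordinate. The appropriate restricted domain is therefore an affine space of Gaussian variables. Theorems 1 and 2 show that, apart from borderline cases, Newton's method on this space governs (2). Deterministic semi-local theorems can then be applied on that space, with constants independent of $n$. Theorem 3 gives a sharp criterion for a class that includes the cubic and the exponential.

Gaussian limits are known for random linear systems [7] and for explicit iterations such as approximate message passing [8–10]. The mean-field description of (1) goes back to [5]. The conditioning method of [8,9] uses the fact that each step reads the matrix along one direction fixed by the past, whereas a Newton step depends on the whole matrix. Implicit steps have been analyzed with fresh data at each iteration [11] and for convex–concave saddle point updates [12]. Gradient and Hessian descent for random polynomial equations are studied in [13]. To my knowledge, none of these results gives the convergence of (2) for (1). Theorem 1 may also be read as a random counterpart of the mesh-independence principle [6].

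The main tool is Lemma 1, which allows a linear solve to be treated as a single reading of the matrix. It combines the Kac–Rice formula, used to count equilibria in [14,15], with the idea of planting a solution [16] and a determinant moment bound like that of [17]. The positivity argument in Theorem 3 follows the spirit of Newton's method for positive polynomial systems [18].

Section 2 contains the convergence analysis. Examples follow in Section 3 and an application in Section 4.

## 2. Semi-Local Convergence Analysis

On $\mathbb R^n$ we use $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and the corresponding norm. We write $g\otimes u$ for the map $y\mapsto\langle u,y\rangle g$. For a matrix $B$, $\|B\|$ is the operator norm and $\tau(B)=(n^{-1}\operatorname{tr}B^{\mathsf T}B)^{1/2}$. If $\|u\|=1$, then $Wu$ is a standard Gaussian vector, whose density we denote by $\gamma_n$.

"With high probability" means with probability tending to one. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. For example, $\|W\|>3$ is negligible [22]. The letter $C$ denotes constants independent of $n$.

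We use the Kac–Rice formula [19] (Chapter 6) in the following form, which is an instance of the co-area formula. Let $H(x)=a(x)-Wy(x)$, where $a$ and $y$ are $C^1$ and $y\ne0$ on an open set $O\subseteq\mathbb R^n$. For Borel $\psi\ge0$,

$$\mathbb E\sum_{x\in O,\ H(x)=0}\psi(x,W)=\int_O\mathbb E\big[\,|\det H'(x)|\,\psi(x,W)\ \big|\ H(x)=0\big]\,\frac{\gamma_n(a(x)/\|y(x)\|)}{\|y(x)\|^n}\,dx. \tag{5}$$

We begin with an auxiliary result on the linear equation $w=W(c+Bw)$.

**Lemma 1.** *Let $0<\vartheta<1$. There are $C,c_0,n_0>0$, depending only on $\vartheta$, such that the following holds for $n\ge n_0$. Let $c\in\mathbb R^n$, and let $B$ be an $n\times n$ matrix with $\tau(B)\le\vartheta$ and $\|B\|\le n^{1/4}$. Put*

$$\mathcal S=\{g:\ \|Bg\|\le(1+\vartheta)/2,\ \|g\|\le2\}.$$

*For $g\in\mathcal S$, let $s$ be the unique root of $s=\|c+sBg\|$, and let $u=(c+sBg)/s$. If $c=0$, then $s=0$ and $u$ is any fixed unit vector. Let $g$ be standard Gaussian, let $W'$ be a copy of $W$ independent of $g$, and set*

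$$\widehat W=g\otimes u+W'(I-u\otimes u),$$

*so that $w=sg$ solves $w=\widehat W(c+Bw)$. Then $\mathbb P(g\notin\mathcal S)\le e^{-c_0\sqrt n}$, and for every Borel set $\mathcal A$ of matrices,*

$$\mathbb P(W\in\mathcal A)\le e^{-c_0\sqrt n}+C\,\mathbb P(g\in\mathcal S,\ \widehat W\in\mathcal A)^{1/2}. \tag{6}$$

*Moreover, $\|(I-WB)^{-1}\|\le n$ with probability at least $1-ne^{-c_0\sqrt n}$.*

**Proof.** The function $g\mapsto\|Bg\|$ has mean at most $\tau(B)$ and is $n^{-1/4}$-Lipschitz for the usual Euclidean distance. Gaussian concentration, applied to it and to $\|g\|$, bounds $\mathbb P(g\notin\mathcal S)$.

For every fixed matrix $N$,

$$\mathbb E\det(I-WN)=1,\qquad \mathbb E\det(I-WN)^2\le\sum_{r=0}^n\tau(N)^{2r}. \tag{7}$$

The first identity holds because the determinant is multilinear in the rows, which are independent. For the second, orthogonal invariance lets us take $N=\operatorname{diag}(\sigma_i)$. Expand the determinant in the principal minors of $W$. These are orthogonal in $L^2$, and a minor of order $r$ has second moment $r!/n^r$. It remains to use $r!\sum_{|J|=r}\prod_{i\in J}\sigma_i^2\le(\sum_i\sigma_i^2)^r$.

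If $c=0$, then $\widehat W$ has the law of $W$ and (6) is clear. Let $c\ne0$. Almost surely $w=W(c+Bw)$ has exactly one solution, and $c+Bw\ne0$ there. Put $g(W)=w/\|c+Bw\|$.

The map $w\mapsto g=w/\|c+Bw\|$ is a bijection from $\{\|Bw\|<\|c+Bw\|\}$ onto $\{\|Bg\|<1\}$, with inverse $g\mapsto sg$. Its derivative is $s^{-1}J$, where

$$J=I-(g\otimes u)B,\qquad\det J=1-\langle u,Bg\rangle>0.$$

The condition that $w$ be a solution is $Wu=g$. Under this condition $W$ has the law of $\widehat W$. Also,

$$I-\widehat WB=(I-W'N)J,\qquad N=(I-u\otimes u)BJ^{-1}.$$

Changing variables in (5) therefore gives

$$\mathbb P(g(W)\in\mathcal S,\ W\in\mathcal A)=\mathbb E\big[\,|\det(I-W'N)|\,;\ g\in\mathcal S,\ \widehat W\in\mathcal A\big]. \tag{8}$$

Take $\mathcal A$ to be the set of all matrices. By the first part of (7),

$$\mathbb P(g(W)\in\mathcal S)\ge\mathbb P(g\in\mathcal S)\ge1-e^{-c_0\sqrt n}. \tag{9}$$

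For $g\in\mathcal S$, the matrix $BJ^{-1}-B=(Bg\otimes u)B/\det J$ has rank at most one and norm at most $Cn^{1/4}$. Thus $\tau(N)\le\vartheta+Cn^{-1/4}$, and the determinant in (8) has bounded second moment by (7). The Cauchy–Schwarz inequality and (9) now give (6).

Finally, $g(W)\in\mathcal S$ implies $\|w\|\le4\|c\|/(1-\vartheta)$. For $c=Bb$ we have $(I-WB)^{-1}b=b+w$. Apply this to the $n$ vectors $b$ of an orthonormal basis. With the stated probability, $\|(I-WB)^{-1}\|\le Cn^{3/4}\le n$. $\square$

We work under the following conditions (A).

- **(A₁)** $\phi\in C^2(\mathbb R)$ and $|\phi''(t)|\le Ce^{C|t|}$.
- **(A₂)** The vectors $f$ and $z_0$ are deterministic, and their coordinates are bounded uniformly in $n$. The empirical distribution of the pairs $(f_i,z_{0,i})$ converges weakly to the law of a pair $(F,X_0)$.

To define the limit problem, take an infinite sequence of independent standard Gaussian variables, independent of $(F,X_0)$. Let $\mathcal H$ be its closed linear span, and let $L^2$ consist of the square integrable functions of the sequence and of $(F,X_0)$. Fix any linear isometry $\mathcal W:L^2\to\mathcal H$. The restricted domain is $F+\mathcal H$. For $X$ in this domain, and also for $X=X_0$, put

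$$\mathcal G(X)=X-F-\mathcal W\phi(X),\qquad A(X)v=\mathcal W(\phi'(X)v)\quad(v\in\mathcal H),\qquad\chi(X)=\mathbb E\,\phi'(X)^2.$$

All $L^p$ norms with $p<\infty$ are proportional on $\mathcal H$. By (A₁) and Hölder's inequality, $\mathcal G:F+\mathcal H\to\mathcal H$ is Fréchet differentiable, and $\mathcal G'(X)=I-A(X)$ is Lipschitz on bounded sets. We use the same formula to define $\mathcal G'(X_0)$. The *limit iteration* is

$$X_{k+1}=F+\mathcal WY_k,\qquad Y_k=\phi(X_k)+\phi'(X_k)(X_{k+1}-X_k). \tag{10}$$

This is Newton's method for $\mathcal G$. Equivalently, $\zeta=X_{k+1}-F\in\mathcal H$ solves

$$\mathcal G'(X_k)\zeta=b_k,\qquad b_k=\mathcal W\big(\phi(X_k)+\phi'(X_k)(F-X_k)\big). \tag{11}$$

We call $X_{k+1}$ *well defined* if $\mathcal G'(X_0),\dots,\mathcal G'(X_k)$ are invertible.

**Lemma 2.** *Let $E=\operatorname{span}(\mathcal WY^1,\dots,\mathcal WY^r)$, with orthogonal projection $\Pi$ and complement $E^\perp$ in $\mathcal H$. Suppose that $X,Y^1,\dots,Y^r$ are measurable with respect to $\mathcal F=\sigma(F,X_0,E)$. Then, for $v\in E^\perp$,*

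$$A(X)v\perp\mathcal WL^2(\mathcal F),\qquad\|A(X)v\|^2=\chi(X)\|v\|^2. \tag{12}$$

*In particular $E^\perp$ is invariant under $A(X)$. The operator $\mathcal G'(X)$ is invertible if and only if $\chi(X)<1$ and the finite block $\Pi\mathcal G'(X)|_E$ is invertible.*

**Proof.** Each $v\in E^\perp$ is centered and independent of $\mathcal F$, which gives (12). Thus $\mathcal G'(X)$ is block triangular. Since $E$ has finite dimension, $\mathcal G'(X)$ is invertible exactly when both diagonal blocks are.

If $\chi(X)<1$, the block on $E^\perp$ is invertible by the Banach lemma. If $\chi(X)\ge1$, write $A(X)|_{E^\perp}=\sqrt{\chi(X)}\,S$ with $S$ an isometry. Since $\dim L^2(\mathcal F)>\dim E$, Equation (12) shows that $S$ is not onto. Its spectrum is therefore the closed unit disc, and the block is not invertible. $\square$

Lemma 2 applies to $X_k$ with the generators $Y_0,\dots,Y_{k-1}$. It also applies to a zero $X^*$ of $\mathcal G$ with the single generator $\phi(X^*)$.

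A *test function* is a function $\Psi$ of finitely many real variables with $|\Psi(a)-\Psi(a')|\le Ce^{C(|a|+|a'|)}|a-a'|$. We can now state the main result.

**Theorem 1.** *Suppose that conditions (A) hold.*

**(a)** *If $X_1,\dots,X_k$ are well defined, then so are $z_1,\dots,z_k$ with high probability. For every test function,*

$$\frac1n\sum_i\Psi(f_i,z_{0,i},\dots,z_{k,i})\to\mathbb E\,\Psi(F,X_0,\dots,X_k)\quad\text{in probability}.$$

**(b)** *Suppose that all $X_k$ are well defined, that $X_k\to X^*$, and that $\mathcal G'(X^*)$ is invertible. There are $C$ and $\theta<1$, independent of $n$, such that with high probability the whole sequence (2) is well defined and converges to a nondegenerate zero $z^*$ of $G$, with*

$$\|z_k-z^*\|\le C\theta^{2^k}\quad\text{for all }k\ge0. \tag{13}$$

*Moreover, for every test function, in probability,*

$$\sup_{k\ge0}\Big|\,\|z_k-z^*\|-\|X_k-X^*\|\,\Big|\to0,\qquad\frac1n\sum_i\Psi(f_i,z_i^*)\to\mathbb E\,\Psi(F,X^*). \tag{14}$$

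**Proof.** In case (b), $X^*$ is a zero of $\mathcal G$ by (10). By Lemma 2 we may fix $\vartheta<1$ such that $\vartheta^2$ exceeds $\chi(X_j)$ for all $j<k$ in case (a), and exceeds $\sup_j\chi(X_j)$ in case (b).

*Step 1. A planted iteration.* Let $g_0,g_1,\dots$ be independent standard Gaussian vectors, and let $W'$ be an independent copy of $W$. Put $x_0=z_0$. Suppose that $x_0,\dots,x_k$ and orthonormal vectors $u_0,\dots,u_{k-1}$ have been constructed from $g_0,\dots,g_{k-1}$. Define

$$W_k=\sum_{j<k}g_j\otimes u_j,\qquad Q_k=I-\sum_{j<k}u_j\otimes u_j,\qquad\widehat W_k=W_k+W'Q_k,$$

$$D_k=\operatorname{diag}\phi'(x_k),\qquad\ell_k(x)=\phi(x_k)+D_k(x-x_k),\qquad M_k=I-W_kD_k.$$

For the matrix $\widehat W_k$, the Newton equation at $x_k$ is $x=f+\widehat W_k\ell_k(x)$. If $M_k$ is invertible, the affine substitution $w=x-f-W_k\ell_k(x)$ turns it into

$$w=W'(c_k+B_kw),\qquad\text{where } c_k+B_kw=Q_k\ell_k(x),\quad B_k=Q_kD_kM_k^{-1}.$$

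Call step $k$ *admissible* if $M_k$ is invertible and $B_k$ satisfies the hypotheses of Lemma 1. If the step is not admissible, or if $g_k$ is outside the corresponding set $\mathcal S$, the construction stops. Otherwise, take $s$ and $u_k=u$ from Lemma 1 with $g=g_k$, and define $x_{k+1}$ by $w=sg_k$. When $c_k=0$, choose $u_k$ measurably in the range of $Q_k$.

The vector $y_k=\ell_k(x_{k+1})$ lies in $\operatorname{span}(u_0,\dots,u_k)$, and

$$x_{k+1}=f+W_ly_k=f+\widehat W_ly_k\qquad(l>k). \tag{15}$$

Let $\mathcal N_k$ be the set of matrices for which the first $k$ Newton steps are well defined. If $\widehat W_k\in\mathcal N_k$, then by (15) its Newton iterates are $x_0,\dots,x_k$. If step $k$ is also admissible, then almost surely $\widehat W_k\in\mathcal N_{k+1}$, because

$$I-\widehat W_kD_k=(I-W'B_k)M_k. \tag{16}$$

Given a Borel set $\mathcal A$ and an integer $m$, put

$$p_k=\mathbb P(x_k\text{ is defined},\ \widehat W_k\in\mathcal A\cap\mathcal N_k),\qquad\pi=e^{-c_0\sqrt n}+p_m+\mathbb P(x_m\text{ is not defined}).$$

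Apply (6) to $W'$, conditionally on $g_0,\dots,g_{k-1}$. Replacing $W'$ by its planted version turns $\widehat W_k$ into $\widehat W_{k+1}$. With Jensen's inequality this gives $p_k\le\pi+C\sqrt{p_{k+1}}$ for $k<m$. Downward induction yields

$$\mathbb P(W\in\mathcal A)=p_0\le(C+1)^2\,\pi^{2^{-m}}. \tag{17}$$

The right side tends to zero if $m$ is fixed and $\pi\to0$. It also does so if $2^m=O(\log n)$ and $\pi=O(n^{-p})$ for every $p$. It therefore suffices to prove the conclusions for $\widehat W_m$, on the event $\widehat W_m\in\mathcal N_m$ and outside a negligible event, for some $m$ with $2^m=O(\log n)$.

*Step 2. A uniform law of large numbers.* Let $\mathcal E=\operatorname{span}(g_0,\dots,g_{m+1})$. Choose orthonormal $Z_0,\dots,Z_{m+1}\in\mathcal H$, and for $v=\sum a_jg_j$ put $\bar v=\sum a_jZ_j$. For a fixed test function and fixed $R$, outside a negligible event,

$$\frac1n\sum_i\Psi(f_i,z_{0,i},v_{1,i},\dots,v_{r,i})=\mathbb E\,\Psi(F,X_0,\bar v_1,\dots,\bar v_r)+o(1), \tag{18}$$

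uniformly over $v_1,\dots,v_r\in\mathcal E$ with $\|\bar v_j\|\le R$. The expectation is over the limit space only.

Indeed, outside a negligible event every row $(g_{0,i},\dots,g_{m+1,i})$ has Euclidean length at most $(\log n)^{3/4}$. Truncate the summands accordingly, which changes their means by $o(1)$. The truncated summands, and their Lipschitz constants as functions of the coefficients, are at most $n^{o(1)}$. Apply Hoeffding's inequality with deviation $n^{-1/4}$ on a $1/n$-net with $n^{O(m)}$ points. The means depend only on the Gram matrix of the $\bar v_j$, and they converge uniformly by (A₂). This proves (18).

From now on we assume the bound on the rows, and (18) for the finitely many test functions used below. We also discard the negligible event that $g_k\notin\mathcal S$ at an admissible step $k\le m$. In particular $\|v\|=(1+o(1))\|\bar v\|$ on $\mathcal E$. The right side of (18) does not depend on the choice of the $Z_j$, so we may choose them after seeing the $g_j$.

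Write $\bar x_0=X_0$, $\bar x_j=F+\overline{x_j-f}$ for $j\ge1$, and $\bar y_j=\phi(\bar x_j)+\phi'(\bar x_j)(\bar x_{j+1}-\bar x_j)$. Orthonormality of the $u_j$ and (15) give the exact relations

$$\|\overline{W_ly}\|=\|(I-Q_l)y\|,\qquad\langle\bar x_{j+1}-F,\overline{W_ly}\rangle=\langle y_j,y\rangle\qquad(j<l,\ y\in\mathbb R^n). \tag{19}$$

*Step 3. Stability.* Let $X,E,Y^1,\dots,Y^r$ be as in Lemma 2, with $\mathcal G'(X)$ invertible and $\chi(X)<\vartheta^2$. Suppose that $\bar x_0,\dots,\bar x_k$ are bounded and that $\|\bar x_k-X\|\le\varepsilon$. Suppose also that for each generator $Y$ there is $j<k$ with

$$\|\bar y_j-Y\|\le\varepsilon,\qquad\|\bar x_{j+1}-F-\mathcal WY\|\le\varepsilon.$$

We claim that, for small $\varepsilon$ and large $n$, step $k$ is admissible and

$$\|v\|\le C\|v-W_lD_kv\|\qquad(v\in\mathcal E,\ l=k,k+1). \tag{20}$$

The constant and the bound on $\varepsilon$ do not depend on $k$.

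Let $\|\bar v\|=1$, $v'=W_lD_kv$ and $A=A(X)$. By (18) and (19),

$$\Pi\bar v'=\Pi A\bar v+O(\varepsilon)+o(1),\qquad\|\bar v'\|\le\|D_kv\|=\|A\bar v\|+O(\varepsilon)+o(1).$$

Put $\rho=\|\bar v-\bar v'\|$. Since $\Pi A=\Pi A\Pi$ and the finite block is invertible, the first relation gives $\|\Pi\bar v\|\le C(\rho+\varepsilon)+o(1)$. The second relation and (12) then give

$$1\le\rho+\|\bar v'\|\le\sqrt{\chi(X)}+C(\rho+\varepsilon)+o(1).$$

So $\rho$ is bounded below, which proves (20) whenever $W_l$ is defined.

The range of $M_k-I$ lies in $\mathcal E$. By (20) with $l=k$, the matrix $M_k$ is invertible. Moreover, $M_k^{-1}-I=M_k^{-1}W_kD_k$ has rank at most $m$ and norm at most $C\|D_k\|\le n^{o(1)}$. Hence $\|B_k\|\le n^{o(1)}$, and

$$\tau(B_k)\le\|\phi'(x_k)\|+o(1)\le\sqrt{\chi(X)}+O(\varepsilon)+o(1)\le\vartheta.$$

Thus step $k$ is admissible and $W_{k+1}$ is defined.

*Step 4. A fixed number of steps.* We show by induction on $k$ that $x_k$ is defined and that, for a suitable choice of the $Z_j$,

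$$\|\bar x_j-X_j\|=o(1)\qquad(j\le k). \tag{21}$$

This is trivial for $k=0$. Assume it for $k$, with $\mathcal G'(X_k)$ invertible. Step 3 applies to $X_k$ and $Y_0,\dots,Y_{k-1}$, so $x_{k+1}$ is defined. Since

$$(I-W_{k+1}D_k)(x_{k+1}-f)=W_{k+1}\ell_k(f),$$

the vector $\zeta=\bar x_{k+1}-F$ is bounded by (20). Apply (19) with $y=y_k$ and $l=k+1$, and then (18). With $A=A(X_k)$ we get

$$\Pi(\zeta-b_k-A\zeta)=o(1),\qquad\|\zeta\|^2=\|b_k+A\zeta\|^2+o(1). \tag{22}$$

The vector $\zeta^\circ=X_{k+1}-F$ satisfies both relations exactly. The first gives $\Pi\zeta=\Pi\zeta^\circ+o(1)$. By (12), the second reads

$$(1-\chi(X_k))\,\|\zeta-\Pi\zeta\|^2=\|b_k+A\Pi\zeta\|^2-\|\Pi\zeta\|^2+o(1).$$

So the components of $\zeta$ and $\zeta^\circ$ in $E^\perp$ have the same length up to $o(1)$. Apply to the $Z_j$ an orthogonal map of $\mathcal H$ that fixes $E$ and aligns these components. This gives (21) for $k+1$. Part (a) follows from (17), (18) and (21).

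*Step 5. All the remaining steps.* There is $\varepsilon_1>0$ such that Step 3 applies to $X^*$, with generator $\phi(X^*)$ and $j=k-1$, whenever $k\ge2$ and both $\bar x_{k-1}$ and $\bar x_k$ are within $\varepsilon_1$ of $X^*$. Put $d_k=x_{k+1}-x_k$ and $r_k=\phi(x_k)-y_{k-1}$. By (15) and Taylor's formula,

$$(I-W_{k+1}D_k)d_k=W_{k+1}r_k,\qquad|r_{k,i}|\le Ce^{C(|x_{k-1,i}|+|x_{k,i}|)}d_{k-1,i}^2.$$

Use (20), and apply (18) after normalizing $d_{k-1}$. We obtain estimates without an additive error:

$$\|r_k\|\le C\|\bar d_{k-1}\|^2,\qquad\|\bar d_k\|\le C_1\|\bar d_{k-1}\|^2. \tag{23}$$

Fix $\varepsilon\le\min(\varepsilon_1,1/C_1)$. Choose $k_0\ge2$ with $\|X_k-X^*\|\le\varepsilon/5$ for all $k\ge k_0-1$, and set

$$m=k_0+\lceil\log_2(5\log_2n)\rceil.$$

By Step 4, $\bar x_{k_0-1}$ and $\bar x_{k_0}$ are within $\varepsilon/4$ of $X^*$. Induction with (23) shows that, for $k_0\le k\le m$, step $k$ is admissible and

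$$\|\bar x_k-X^*\|\le\varepsilon,\qquad\|\bar d_{k-1}\|\le\varepsilon\,2^{-2^{k-k_0}}. \tag{24}$$

In particular $\|r_m\|\le Cn^{-10}$.

Now consider (1) with the matrix $\widehat W_m$. Then $G(x_m)=-\widehat W_mr_m$. Outside a negligible event, $\|\widehat W_m\|\le C$, and $\|G'(x_m)^{-1}\|\le n^2$ by (16) and Lemma 1. On the ball of radius $n^{-1/2}$ about $x_m$, each coordinate varies by at most one, so $G'$ is Lipschitz there with constant $n^{1/2+o(1)}$.

Kantorovich's theorem therefore applies at $x_m$ with $\eta=n^{-7}$ and $T=n^3$. All later iterates are well defined and converge to a nondegenerate zero, with

$$\|z_{m+j}-z^*\|\le(2n^{-4})^{2^j}.$$

Since $2^m=O(\log n)$, this bound and (24), for one fixed $\varepsilon$, give (13). Together with (18) and (21), they give both statements of (14) up to $O(\varepsilon)+o(1)$. Equation (17) transfers these conclusions to $W$. As $\varepsilon$ is arbitrary, part (b) follows. $\square$

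The limit iteration also detects breakdown.

**Theorem 2.** *Suppose that conditions (A) hold, that $X_1,\dots,X_k$ are well defined, and that (11) has no solution in $\mathcal H$. For every $R$, with high probability the Newton equation $G'(z_k)(z-z_k)=-G(z_k)$ has no solution with $n^{-1}\sum_iz_i^4\le R$.*

**Proof.** We use Gordon's min–max inequality [20], in the manner of [21]. For any compact set of pairs $(w,p)\in\mathbb R^n\times\mathbb R^n$ and independent standard Gaussian vectors $g,g'$,

$$\mathbb P\Big(\min\|w-W'p\|<\tfrac1n\Big)\le2\,\mathbb P\Big(\min\big[\,\|w-\|p\|g\|-\langle g',p\rangle\big]\le\tfrac1n\Big). \tag{25}$$

To obtain this form, compare $-\langle a,W'p\rangle+g''\|p\|$ with $-\|p\|\langle g,a\rangle-\langle g',p\rangle$, where $\|a\|=1$ and $g''\sim N(0,1/n)$ is independent. Their covariances differ by $n^{-1}(1-\langle a,a'\rangle)(\|p\|\|p'\|-\langle p,p'\rangle)$, which is nonnegative and vanishes for $p=p'$. Then condition on $g''\le0$.

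By (17) it suffices to treat $\widehat W_k$. We keep the notation of Step 4 and write $D=D_k$ and $\chi=\chi(X_k)$. For $z$ with $n^{-1}\sum z_i^4\le R$, the vector $y=\ell_k(z)$ is bounded. Apply (25), conditionally on $g_0,\dots,g_{k-1}$, with

$$w=z-f-W_ky,\qquad p=Q_ky,\qquad g=g_k,\qquad g'=g_{k+1}.$$

Put $v=W_ky+\|p\|g$ and $e=z-f-v$. Both are bounded. We must show that, with high probability, no $z$ satisfies $\|e\|\le\langle g',p\rangle+1/n$. By (19),

$$\|\bar v\|=\|y\|,\qquad\langle\bar x_{j+1}-F,\bar v\rangle=\langle y_j,y\rangle\quad(j<k). \tag{26}$$

Write $\zeta=\Pi\bar v=\sum a_j(X_{j+1}-F)$, using a fixed subfamily that is a basis of $E$. The coefficients $a_j$ are bounded. Put

$$v'=v-\sum a_j(x_{j+1}-f),\qquad d=\ell_k(f+v)-\sum a_jy_j.$$

Then $\Pi\bar v'=o(1)$, and (19) and (26) give

$$\|\bar v'\|=\Big\|y-\sum a_jy_j\Big\|=\|d+De\|. \tag{27}$$

As $z$ varies, $d$ and $p-De$ stay bounded and lie in a subspace of bounded dimension that is independent of $g'$. With high probability, the inequality to be excluded therefore implies

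$$\|e\|\le\langle Dg',e\rangle+O(n^{-1/3}). \tag{28}$$

Suppose first that $\chi<1$. Since $\|Dg'\|^2\to\chi$, Equation (28) gives $\|e\|=O(n^{-1/3})$, and so $\|De\|=o(1)$. Then (26) and (18) give $\Pi(\zeta-A\zeta-b_k)=o(1)$. But the block of $\mathcal G'(X_k)$ on $E^\perp$ is invertible and (11) is not solvable. Hence $\Pi b_k$ is at positive distance from the range of the finite block, a contradiction.

Suppose now that $\chi\ge1$. For $t>0$ put

$$\omega=t(D^2+t)^{-1},\qquad\bar\omega=\frac t{\phi'(X_k)^2+t},\qquad\beta=\mathbb E[\bar\omega\,\phi'(X_k)^2].$$

With $e'=e+(D^2+t)^{-1}Dd$, completing the square gives

$$\|d+De\|^2+t\|e\|^2=\langle d,\omega d\rangle+\|(D^2+t)^{1/2}e'\|^2.$$

As before, $\langle Dg',e'-e\rangle=o(1)$. By (28) and the Cauchy–Schwarz inequality,

$$t\|e\|^2\le(\beta+o(1))\|(D^2+t)^{1/2}e'\|^2+o(1).$$

If $\beta<1$, then (27) and (18) yield

$$\|\bar v'\|^2\ge\langle d,\omega d\rangle-o(1)=\mathbb E[\bar\omega\,U^2]+\beta\|\bar v'\|^2-o(1), \tag{29}$$

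where $U=\phi(X_k)+\phi'(X_k)(F+\zeta-X_k)-\sum a_jY_j$.

Since $\mathcal WU=b_k+A\zeta-\zeta\ne0$, the quantity $\mathbb E[\bar\omega U^2]$ has a positive minimum over bounded $a_j$. This minimum increases with $t$. Meanwhile $\beta$ increases continuously from $0$ to $\chi\ge1$, so we can make $1-\beta$ positive and as small as we wish. Since $\bar v'$ is bounded, (29) is then impossible. $\square$

Theorem 1 lets us apply Kantorovich's theorem to $\mathcal G$ instead of $G$.

**Corollary 1.** *Suppose that conditions (A) hold, $z_0=f$, $\chi_0=\mathbb E\phi'(F)^2<1$, and*

$$2\sqrt3\,\sup|\phi''|\ \|\phi(F)\|<(1-\sqrt{\chi_0})\sqrt{1-\chi_0}.$$

*Then the conclusions of Theorem 1(b) hold.*

**Proof.** Lemma 2 with $E=\{0\}$ gives $\|\mathcal G'(F)^{-1}\|\le(1-\sqrt{\chi_0})^{-1}$ and $\|X_1-F\|^2=\|\phi(F)\|^2/(1-\chi_0)$. For $v,v'\in\mathcal H$ we have $\|vv'\|\le\sqrt3\|v\|\|v'\|$. Hence $\mathcal G'$ is Lipschitz with constant $\sqrt3\sup|\phi''|$, and (3) holds for $\mathcal G$. $\square$

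For power series with nonnegative coefficients, the threshold can be found exactly. Let $Z$ be standard Gaussian and independent of $F$, and define

$$V(q)=\mathbb E\,\phi(F+\sqrt q\,Z)^2,\qquad h=\inf_{q>0}\frac{V(q)}q,\qquad\Omega=\{x:\ \|\phi'(x)\|\le1,\ \|x\|\le n\}.$$

The first condition in $\Omega$ corresponds to $\chi\le1$. By Lemma 2, the limit iteration cannot be continued from an iterate with $\chi\ge1$.

**Theorem 3.** *Suppose that conditions (A) hold, that $z_0=f\ge0$, and that $\phi$ is a nonaffine entire power series with nonnegative coefficients satisfying $\mathbb E\phi(F)^2>0$.*

**(a)** *If $h<1$, the conclusions of Theorem 1(b) hold, and $z^*\in\Omega$ with high probability. The variance of $X^*-F$ is the least positive solution $q^*$ of $V(q)=q$.*

**(b)** *If $h>1$, then with high probability $G$ has no zero in $\Omega$.*

**Proof.** (a) The function $V$ is a power series with nonnegative coefficients, $V(0)>0$, and

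$$V'(q)=\mathbb E\,(\phi\phi')'(F+\sqrt qZ)\ge\mathbb E\,\phi'(F+\sqrt qZ)^2. \tag{30}$$

Since $V$ is convex and $h<1$, we have $V'(q^*)<1$, and $V(q)<q$ just to the right of $q^*$.

We prove the following by induction. The iterates up to $X_k$ are well defined, the increments $\delta_j=X_{j+1}-X_j$ with $j<k$ have nonnegative covariances, and $q_k=\|X_k-F\|^2\le q^*$.

Call a power series in $F,\delta_0,\delta_1,\dots$ *positive* if its coefficients are nonnegative. By Wick's formula, a positive series in $F$ and in increments with nonnegative covariances has nonnegative expectation. Termwise integration below is justified by (A₁). With $Y_{-1}=0$, the series

$$R_j=\phi(X_j)-Y_{j-1},\qquad\Delta_j=Y_j-Y_{j-1}=R_j+\phi'(X_j)\delta_j$$

are positive, and $\mathcal W\Delta_j=\delta_j$. For $v\in\mathcal H$ and $j<k$, Gaussian integration by parts gives

$$\langle\delta_j,A(X_k)v\rangle=\sum_{i<k}a_{ji}\langle\delta_i,v\rangle,\qquad a_{ji}=\mathbb E\,\frac{\partial}{\partial\delta_i}\big(\Delta_j\phi'(X_k)\big)\ge0.$$

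Since $\sum_{j<k}\Delta_j=\phi(X_k)-R_k$, every column sum of $a=(a_{ji})$ is at most $V'(q_k)<1$. Thus $I-a$ has an inverse with nonnegative entries. In particular, the finite block of $\mathcal G'(X_k)$ is injective. Also $\chi(X_k)<1$ by (30), so $\mathcal G'(X_k)$ is invertible by Lemma 2.

From $\delta_k=A(X_k)\delta_k+\mathcal WR_k$ we obtain

$$\big(\langle\delta_j,\delta_k\rangle\big)_{j<k}=(I-a)^{-1}\big(\mathbb E\,\Delta_jR_k\big)_{j<k}\ge0.$$

For $0\le t\le1$ put $q(t)=\|X_k+t\delta_k-F\|^2$. Both $Y_{k-1}+t\Delta_k$ and $\phi(X_k+t\delta_k)-Y_{k-1}-t\Delta_k$ are positive series. Hence

$$q(t)=\mathbb E(Y_{k-1}+t\Delta_k)^2\le\mathbb E\,\phi(X_k+t\delta_k)^2=V(q(t)).$$

By continuity, $q(t)$ cannot pass $q^*$. This completes the induction.

The covariances are nonnegative, so $\|X_l-X_k\|^2\le q_l-q_k$ for $l\ge k$. Therefore $X_k$ converges to a zero $X^*$. The variance of $X^*-F$ is a fixed point of $V$ not exceeding $q^*$, and so equals $q^*$. The finite block at $X^*$ is the number $1-V'(q^*)>0$, and $\chi(X^*)<1$ by (30). Theorem 1(b) applies, and (14) shows that $z^*\in\Omega$ with high probability.

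(b) Put $\sigma(x)=\|\phi(x)\|$. If $\|W\|\le3$, every zero satisfies $\|x-f\|\le3\sigma(x)$. By (A₂) and $\mathbb E\phi(F)^2>0$, $\sigma$ is bounded away from zero on a small ball about $f$, uniformly for large $n$. So we need only consider zeros with $\sigma(x)\ge s_0$, for a constant $s_0>0$.

We first show that, for some $c>0$ and all large $n$,

$$\mathbb P(\sigma(f+sg)\le s)\le e^{-cn}\qquad\text{for all }s\ge s_0. \tag{31}$$

Consider the variables $\min\{\phi(f_i+sg_i)^2/s^2,\Lambda\}$ with $\Lambda\ge10$. Since $\phi$ is nonaffine, there is $s_1$ such that for $s\ge s_1$ they are at least $10$ when $g_i\ge1$. Their means then exceed $3/2$. For $s\in[s_0,s_1]$, the average of their means exceeds $(1+h)/2$ once $\Lambda$ and $n$ are large. Hoeffding's inequality gives (31).

Next fix $x\in\Omega$ with $\sigma(x)>0$. Put $u=\phi(x)/\sigma(x)$ and decompose $W=g\otimes u+W'(I-u\otimes u)$. The determinant of $G'(x)$ is affine in $g$, say $\alpha_0+\sum\alpha_ig_i$. By (7), $\mathbb E\sum_{i\ge0}\alpha_i^2\le n+1$. Thus

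$$\mathbb E\big[\,|\det G'(x)|\ \big|\ g\big]\le(n+1)(1+\|g\|^2)^{1/2}.$$

The condition $G(x)=0$ is $g=(x-f)/\sigma(x)$.

Apply (5) on the part of $\Omega$ where $s/(1+1/n)\le\sigma(x)\le s$. There the density factor is at most $e\,s^{-n}\gamma_n((x-f)/s)$. By (31), the expected number of zeros in this part is at most

$$Cn\,\mathbb E\big[(1+\|g\|^2)^{1/2};\ \sigma(f+sg)\le s\big]\le Cn\,e^{-cn/2}.$$

On $\Omega$ we have $\log\sigma\le Cn^{3/2}$, so $O(n^{5/2})$ such parts cover $\Omega\cap\{\sigma\ge s_0\}$. Markov's inequality finishes the proof. $\square$

For comparison, the earlier sufficient criteria are the following.

- Kantorovich [2]: $2T\eta\le1$.
- Argyros [3]: $(L_0+T)\eta\le1$.
- Argyros and Hilout [4]: $\frac14\big(4L_0+\sqrt{L_0T+8L_0^2}+\sqrt{L_0T}\big)\eta\le1$.
- Argyros, Magreñán, Orcos and Sarría [1]: $L_0\eta<1$ and $L_4\eta\le1$, where $L_4$ involves first-step and restricted constants.

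Each requires $L_0\eta\le1$, which (4) rules out for $G$. Each can instead be applied to $\mathcal G$, whose constants do not depend on $n$. Whenever it gives convergence to a zero with invertible derivative, Theorem 1(b) applies.

**Remark 1.** **(a)** The isometry $\mathcal W$ is not needed in computations. By (22), the covariances of the limit iterates are determined successively by

$$\langle X_{j+1}-F,X_{k+1}-F\rangle=\mathbb E\,Y_jY_k\qquad(j\le k). \tag{32}$$

**(b)** Three borderline cases are not decided here: a limit zero with singular derivative, a limit step that is singular but solvable, and $h=1$ in Theorem 3.

**(c)** If the limit iteration is well defined but does not converge, Theorem 1(a) describes only a fixed number of steps. Theorem 2 says nothing about the iterates after the blow-up, and Theorem 3(b) does not exclude zeros outside $\Omega$.

**(d)** The proofs use that $W$ is Gaussian and that $z_0$ does not depend on $W$.

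## 3. Numerical Examples

The values below are computed from the limit formulas. They are not simulations.

**Example 1.** For the motivational example,

$$V(q)=\lambda^2(1+15q+45q^2+15q^3).$$

The minimum of $V(q)/q$ is attained where $30q^3+45q^2=1$, that is, at $q\approx0.14246$. Thus $h\approx28.7346\,\lambda^2$, and the threshold is

$$\lambda_c=0.18655\ldots$$

For $0<\lambda<\lambda_c$, Newton's method converges with high probability, although (4) holds. By (13), accuracy $\varepsilon$ is reached in $\log_2\log(1/\varepsilon)+O(1)$ steps, uniformly in $n$. The zero found satisfies $9\lambda^2n^{-1}\sum_ix_i^4\le1$. For $\lambda>\lambda_c$, with high probability no zero satisfies this inequality.

**Example 2.** Consider the Bratu nonlinearity $\phi(t)=\lambda e^t$, with $\lambda>0$ and $f=z_0=0$. Then $V(q)=\lambda^2e^{2q}$ and $h=2e\lambda^2$, so

$$\lambda_c=(2e)^{-1/2}=0.42888\ldots$$

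With $S=X_j+X_k$ and $\delta_j=X_{j+1}-X_j$, Equation (32) becomes

$$\langle X_{j+1},X_{k+1}\rangle=\lambda^2e^{\|S\|^2/2}\Big[(1+\langle\delta_j,S\rangle)(1+\langle\delta_k,S\rangle)+\langle\delta_j,\delta_k\rangle\Big].$$

Table 1 gives the first values.

**Table 1.** Limits in probability as $n\to\infty$ for Example 2 with $\lambda=0.4$.

| $k$ | $\Vert z_k\Vert^2$ | $\Vert z_k-z_{k-1}\Vert$ |
|---|---|---|
| 1 | 0.1905 | 0.44 |
| 2 | 0.2677 | 0.12 |
| 3 | 0.2799 | 0.019 |
| $\infty$ | 0.2802 | 0 |

## 4. Application: Steady States of Random Neural Networks

The network $\dot x=-x+f+\lambda W\tanh x$ of [5], with gain $\lambda>0$ and an added input $f$, has the steady state equation (1) with $\phi=\lambda\tanh$. Assume (A₂). We verify the hypotheses of Theorem 1(b) in two regimes.

*Gain below $1/2$, with any starting point.* The map $X\mapsto F+\mathcal W\phi(X)$ is a $\lambda$-contraction of $L^2$, so it has a fixed point $X^*$. Every $\mathcal G'(X)$ is invertible, since $\|A(X)\|\le\lambda$. Because $0\le\phi'\le\lambda$, Equation (10) gives

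$$\|X_{k+1}-X^*\|\le\lambda\|X_{k+1}-X^*\|+\lambda\|X_k-X^*\|.$$

Hence $X_k\to X^*$ if $\lambda<1/2$. The same argument applied directly in $\mathbb R^n$ requires $\lambda\|W\|<1/2$, which is asymptotically $\lambda<1/4$, and gives only a linear rate.

*Any gain, with a strong input.* Let $z_0=f$ and $|f_i|\ge R$ for all $i$. We have $|\phi'(t)|\le4\lambda e^{-2|t|}$ and $|\phi''(t)|\le8\lambda e^{-2|t|}$. For large $R$ it follows that $\chi_0\le1/4$, so $\|\mathcal G'(F)^{-1}\|\le2$ and we may take $\eta=2\lambda$. On the ball of radius $4\lambda$ about $F$ in $F+\mathcal H$, Hölder's inequality gives $T\le C(\lambda)e^{-2R}$. Thus (3) holds for $\mathcal G$ once $R$ exceeds a constant depending only on $\lambda$.

In both regimes, with high probability, Newton's method finds a steady state at the rate (13). The joint empirical distribution of the inputs and the steady state coordinates tends to the law of $(F,F+\sqrt qZ)$, where $q$ solves $q=V(q)$.
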